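# Limits of oriented partitions for bipartite ranking

Claude

*Autonomous unpublished manuscript*

### How many cuts does a split need?

**Abstract** A ranking tree orders the cells of a recursive partition from left to right. In the method of Clémençon, Depecker and Vayatis (2011), each split is a small decision tree with at most $\kappa$ cuts, and the consistency result for perpendicular cuts assumes that such ranking trees can approach the optimal AUC. We determine when they can. For features in a $q$-dimensional cube and any given law of the regression function, we compute the worst case, over distributions, of the best AUC of a ranking tree of arbitrary size. With perpendicular cuts it is $1/2$ if $\kappa<q$, the AUC of the best two-valued scoring function if $q\le\kappa<2q$, and the optimal AUC if $\kappa\ge 2q$. With oblique cuts it is the best two-valued AUC if $\kappa=1$, and the optimal AUC if $\kappa\ge2$, in every dimension. The last fact rests on a Kakeya-type construction and has a price. For an explicit distribution, the least AUC deficit at depth $D$ with two oblique cuts per split is of exact order $1/\log D$, while three cuts give zero deficit at depth six. For the analogous example with $k$ variables and $k$ cuts, the deficit decays more slowly than every power of $D$ if and only if the tube doubling conjecture holds in $\mathbb R^k$. By a theorem of Wang and Zahl, this is the case for $k=3$.

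**Keywords** Ranking trees · AUC · Splitting rules · Lower bounds · Decision lists · Kakeya sets

## 1 Introduction

In bipartite ranking, one uses binary labels to order a feature space so that positive instances tend to come first. Ranking trees do this by splitting the space recursively and ranking each left child above its sibling (see Werner 2019 for a survey). Two points that a split puts in the wrong order stay in the wrong order however far the tree is grown. The choice of admissible splits is therefore critical.

The convergence analysis of the TreeRank algorithm by Clémençon and Vayatis (2009) assumes that the admissible splits include the relevant level sets of the regression function. Clémençon, Depecker and Vayatis (2011), henceforth CDV, made the method practical with the LeafRank procedure, which builds each split by merging the leaves of a tree with at most $\kappa$ perpendicular cuts. They prove an oracle inequality for pruning (their Proposition 6) and deduce consistency (their Corollary 1), *provided* that some sequence of subtrees approaches the optimal AUC. They also suggest richer splitting rules (their Remark 9). For a classification tree the corresponding proviso is harmless at the level of the model, because one cut per node generates arbitrarily fine grids. For ranking trees with a bounded number of cuts per split, we know of no result that says when it can be met.

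This paper answers that question for perpendicular and for oblique cuts. For a given optimal ROC curve and class proportion, the worst-case AUC of the best tree takes only three values as $\kappa$ varies. Between the thresholds $q$ and $2q$ for perpendicular cuts, a tree of any size guarantees exactly what one ideal binary split achieves. Oblique cuts bring the upper threshold down to two in every dimension, but on a very simple example the depth required is then exponential in the inverse of the accuracy. The lower bounds concern the trees themselves, so they apply to every way of growing and pruning them. The positive results assert that good trees exist; we do not claim that a greedy algorithm finds them.

Several ingredients come from elsewhere. Decision lists are due to Rivest (1987), and removing a set piece by piece with half-spaces is a known way to build them (see Anthony 2004). Unbounded decision regions also obstruct approximation by narrow neural networks (Johnson 2019). Davies (1952) showed that a planar set can be covered by lines without increasing its measure. Csörnyei (2001) extended this to arbitrary measures, and Falconer (1986) obtained related results in higher dimensions. We use a Perron tree in the style of Keich (1999), the $L^2$ argument of Córdoba (1977), and the tube doubling theorem of Wang and Zahl (2025). Random translations and projective maps are familiar tools for comparing Kakeya-type statements (see Keleti and Máthé 2022).

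Section 2 fixes the notation. Section 3 gives the worst-case AUC, and Section 4 studies the dependence on depth. The proofs are in Appendix A.

## 2 Background and preliminaries

### 2.1 The bipartite setup

Let $\mathcal X\subset\mathbb R^q$ be a closed axis-parallel cube, and let $(X,Y)$ have law $\mathcal L$ on $\mathcal X\times\{-1,+1\}$. Write $\mu$ for the law of $X$, $\eta(x)=\mathbb P\{Y=+1\mid X=x\}$, $p=\mathbb E\,\eta(X)\in(0,1)$ and $f=\eta-p$. Let $X'$ be an independent copy of $X$. With ties counted as one half, the AUC of a scoring function $s$ is

$$\mathrm{AUC}(s)=\frac12+\frac{W(s)}{2p(1-p)},\qquad W(s)=\mathbb E\big[f(X)\operatorname{sgn}(s(X)-s(X'))\big].$$

The maximum of $W$ is $W^*=\frac12\mathbb E|\eta(X)-\eta(X')|$, and symmetrization gives

$$W^*-W(s)=\mathbb E\big[(\eta(X)-\eta(X'))_+\,\big(1-\operatorname{sgn}(s(X)-s(X'))\big)\big].\tag{1}$$

Since $W(\mathbb I_A)=\int_Af\,d\mu$, the maximum over two-valued scoring functions is $W_{\rm bin}=\frac12\mathbb E|f(X)|$ (CDV, Lemma 1). We write $\mathrm{AUC}^*$ and $\mathrm{AUC}_{\rm bin}$ for the corresponding areas. Both depend only on the law $\nu$ of $\eta(X)$, which also determines $p$ and the optimal ROC curve.

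### 2.2 Ranking trees with few cuts per split

A *half-space* is a set $\{\ell>0\}$ or $\{\ell\ge0\}$ with $\ell$ affine. It is *perpendicular* if $\ell$ depends on at most one coordinate. We say *oblique* when $\ell$ is unrestricted. A *$\kappa$-polyhedron* is an intersection of at most $\kappa$ half-spaces.

**Definition 1** (Ranking tree with $\kappa$-splits) A *$\kappa$-split* is a union of leaves of a decision tree of depth at most $\kappa$ whose tests are half-spaces. A *ranking tree* $\mathcal T$ is a finite binary tree with root cell $\mathcal X$, in which each internal cell $C$ has left child $C\cap A$ and right child $C\setminus A$ for some $\kappa$-split $A$. Its scoring function $s_{\mathcal T}$ is constant on each leaf and strictly decreasing from left to right.

All our constructions are *peelings*. Given $\kappa$-polyhedra $P_1,\dots,P_r$, step $i$ removes the *piece* $(\mathcal X\cap P_i)\setminus\bigcup_{j<i}P_j$ and sends it *up* or *down*, that is, ranks it above or below everything that remains. This is a ranking tree of depth $r$.

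*Remark 1* (Counting cuts) Rule $\mathbf O_1$ of CDV bounds the total number of cuts in a split, whereas their pseudo-code for LeafRank bounds its depth. Definition 1 covers both. Since a peeling uses at most $\kappa$ cuts in total per split, every result below holds under either convention.

**Lemma 1** *Let $\mathcal T$ have $\kappa$-splits and depth at most $D$.*

(i) *For each cell $C$, the set $\mathcal X\setminus C$ is the trace on $\mathcal X$ of a union of at most $2^\kappa D$ $\kappa$-polyhedra. Each of its points is ranked above all of $C$ or below all of $C$.*

(ii) *Each set $\{s_{\mathcal T}>t\}$ or $\{s_{\mathcal T}<t\}$ is computed by a decision list whose tests are $\kappa$-polyhedra.*

*The polyhedra are perpendicular if the cuts are.*

*Proof* Each side of a split is a union of at most $2^\kappa$ $\kappa$-polyhedra. For (i), collect the sides not taken on the path from the root to $C$. A nonempty set in (ii) consists of consecutive leaves at one end of the tree. Along the path to the innermost of these leaves, each child not taken lies entirely inside or entirely outside the set. Test the corresponding polyhedra in that order. □

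## 3 Counting the cuts—the worst-case AUC

For a law $\nu$ on $[0,1]$ with mean $p\in(0,1)$, define

$$\mathrm{AUC}^{\perp}_\kappa(\nu)=\inf_{\mathcal L:\ \eta(X)\sim\nu}\ \sup_{\mathcal T}\ \mathrm{AUC}(s_{\mathcal T}).$$

The supremum is over all ranking trees with perpendicular $\kappa$-splits. The tree may have any size and may be chosen with full knowledge of $\mathcal L$. Define $\mathrm{AUC}^{\rm obl}_\kappa(\nu)$ in the same way for oblique cuts.

### 3.1 Perpendicular cuts

**Theorem 1** (Three regimes) *For all $q\ge1$, $\kappa\ge1$ and $\nu$,*

$$\mathrm{AUC}^{\perp}_\kappa(\nu)=\begin{cases}1/2&\text{if }\kappa<q,\\ \mathrm{AUC}_{\rm bin}&\text{if }q\le\kappa<2q,\\ \mathrm{AUC}^*&\text{if }\kappa\ge2q.\end{cases}$$

*The value is unchanged if $X$ is required to be uniform on $\mathcal X$.*

For example, if $\nu$ is uniform on $[0,1]$, the three values are $1/2$, $3/4$ and $5/6$.

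The middle regime is the main point. With $q$ cuts one can peel a grid from a corner and send each small cube up or down according to the sign of $f$. With fewer than $2q$ cuts, however, every polyhedron extends to infinity along some axis. For a suitably mixed $\eta$, every cell then has almost the same composition as the whole space, and the proof shows that such a tree cannot do appreciably better than peeling.

*Remark 2* (Zero, one half or all) The triangle inequality gives $W_{\rm bin}\ge W^*/2$. If $\nu$ puts mass $\theta$ at each of $1/4$ and $3/4$ and the rest at $1/2$, then $W_{\rm bin}/W^*=1/(2-2\theta)$. Hence the fraction of $\mathrm{AUC}^*-1/2$ that can be guaranteed over all distributions is exactly $0$, $1/2$ or $1$ in the three regimes.

*Remark 3* (Role of the orientation) If the leaves may be re-sorted after growing, as in Theorem 1 of CDV, one perpendicular cut per node suffices to approach $\mathrm{AUC}^*$. The loss above is due entirely to the left-right order.

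### 3.2 Oblique cuts

An intersection of at most $q$ half-spaces in $\mathbb R^q$ is empty or unbounded, so one might expect the upper threshold to be $q+1$. It is two.

**Theorem 2** (Two oblique cuts suffice) *For all $q\ge1$ and $\nu$,*

$$\mathrm{AUC}^{\rm obl}_1(\nu)=\mathrm{AUC}_{\rm bin},\qquad \mathrm{AUC}^{\rm obl}_\kappa(\nu)=\mathrm{AUC}^*\quad\text{for }\kappa\ge2.$$

*The values are unchanged if $X$ is required to be uniform on $\mathcal X$.*

The reason is that many thin wedges can cover a bounded region while overlapping so heavily elsewhere that their union carries almost no extra mass.

## 4 Counting the levels—the price of unbounded leaves

Let $2\le k\le q$ and $\|x\|=\max_{i\le k}|x_i|$. Under the distribution $\mathcal L_k$, the vector $X$ is uniform on $[-6,6]^q$ and

$$\eta=\begin{cases}3/4&\text{on }Z_0=\{\|x\|\le2\},\\ 1/4&\text{on }Z_1=\{2<\|x\|\le4\},\\ 1/2&\text{on }Z_2=\{\|x\|>4\}.\end{cases}$$

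The *deficit* of a tree is $\mathrm{AUC}^*-\mathrm{AUC}(s_{\mathcal T})$. The problem is easy as soon as a split can enclose a region in the first $k$ coordinates.

**Proposition 1** *Under $\mathcal L_k$, the deficit is zero for a tree of depth $k!+2k$ with oblique $(k+1)$-splits, and for a tree of depth $1+2k$ with perpendicular $2k$-splits. Every tree with perpendicular $(2k-1)$-splits has deficit at least $c_k>0$, where $c_k$ depends only on $k$.*

Let $R_k(D)$ be the infimum of the deficit under $\mathcal L_k$ over trees of depth at most $D$ with oblique $k$-splits. By Theorem 2, $R_k(D)\to0$.

**Theorem 3** (Logarithmic rate) *There are absolute constants $0<c<c'$ such that, for all $D\ge2$,*

$$\frac{c}{\log D}\le R_2(D)\le\frac{c'}{\log D}.$$

For general $k$, the rate is governed by a problem from harmonic analysis. A *$\delta$-tube* $T$ is the open $\delta$-neighbourhood of a unit segment, $2T$ is its dilate by two about its centre, and $|\cdot|$ denotes volume. The tube doubling conjecture in $\mathbb R^k$ is the following statement.

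> $(\mathrm{TD}_k)$ For every $\varepsilon>0$ and all sufficiently small $\delta$, every finite family of $\delta$-tubes in $\mathbb R^k$ satisfies $|\bigcup 2T|\le\delta^{-\varepsilon}|\bigcup T|$.

Wang and Zahl (2025, Sects. 1.6 and 12) proved $(\mathrm{TD}_3)$.

**Theorem 4** (Equivalence with tube doubling) *Let $2\le k\le q$. Then $(\mathrm{TD}_k)$ holds if and only if, for every $\varepsilon>0$, there is $c_\varepsilon>0$ such that*

$$R_k(D)\ge c_\varepsilon D^{-\varepsilon}\qquad\text{for all }D\ge1.$$

*In particular, this lower bound holds for $k=3$.*

For $k\ge4$ we prove the equivalence only, and the lower bound remains conditional.

A tree whose leaves each contain one of $n$ training points has depth less than $n$. Proposition 1 and Theorem 3 therefore give bounds that hold for every sample.

**Corollary 1** (Limits of growing and pruning) *Let $q\ge2$, and let a ranking tree be built in any way from $n\ge2$ observations.*

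(i) *If it has perpendicular $\kappa$-splits with $\kappa<2q$, its deficit under $\mathcal L_q$ is at least $c_q$.*

(ii) *If it has oblique $2$-splits and every leaf contains an observation, its deficit under $\mathcal L_2$ is at least $c/\log n$.*

*Remark 4* (Consequences for pruning) By (i), the approximation term in the oracle inequality (14) of CDV stays above $c_q$ under $\mathcal L_q$ for rule $\mathbf O_1$ with $\kappa<2q$. The hypothesis of their Corollary 1 thus fails for this distribution whenever $\kappa(n)<2q$ infinitely often, and so does its conclusion. The simulations in their Sects. 6.1–6.2 use $q=2$ and at most three cuts per split, one short of the threshold.

## 5 Conclusion

Depth does not make up for small splits in a ranking tree. Approaching the optimal AUC for every distribution takes exactly $2q$ perpendicular cuts per split, or two oblique ones, and two oblique cuts may converge only logarithmically in the depth. The results concern what the model can represent. They do not say how much more a greedy construction loses above these thresholds.

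## Appendix A: Proofs

### A.1 Proof of Theorem 1

Take $\mathcal X=[0,1]^q$. We first construct the hard distributions. Call a Borel set $E\subset\mathcal X$ *simple* if either

- (a) $\mathcal X\setminus E$ is the trace of a union of axis-parallel half-lines, or
- (b) $E$ is computed by a decision list whose tests are perpendicular $(q-1)$-polyhedra.

Put $F(E)=\int_Ef\,d\mu$ and $G(E)=\int_E(|f|-2W_{\rm bin})\,d\mu$.

**Lemma 2** *Let $\mu$ be uniform. For every $\nu$ and $\epsilon>0$ there is an $\eta$ with $\eta(X)\sim\nu$ such that $|F(E)|\le\epsilon$ and $|G(E)|\le\epsilon$ for all simple $E$.*

*Proof* Let $\mathbb G=\{0,\dots,N-1\}^q$ and $M=N^q$. For $u\in[0,1)^q$ put $E_u=\{z\in\mathbb G:(z+u)/N\in E\}$. Let $\mathcal F$ be the family of all sets $E_u$ with $E$ simple.

In case (a), $E_u$ is obtained by deleting an initial and a final segment from each of the $qN^{q-1}$ axis-parallel lines of $\mathbb G$. This gives at most $(N+1)^{2qN^{q-1}}$ sets. In case (b), the tests have at most $b=(2q(N+1))^{q-1}$ distinct traces on $\mathbb G$. Repeated tests can be dropped, which leaves at most $2(2b+1)^b$ lists. Hence $\log\#\mathcal F=O(N^{q-1}\log N)$.

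Let $\phi$ be the quantile function of $\nu$, and let $\pi:\mathbb G\to\{0,\dots,M-1\}$ be a uniformly random bijection. Define

$$\eta\Big(\frac{z+u}N\Big)=\phi\Big(\frac{\pi(z)+u_1}M\Big),\qquad \bar\eta\Big(\frac{z+u}N\Big)=\bar\eta_z=\phi\Big(\frac{\pi(z)+1/2}M\Big).$$

For every $\pi$ we have $\eta(X)\sim\nu$, and $\|\eta-\bar\eta\|_{L_1(\mu)}\le1/M$ because $\phi$ is monotone.

Let $g(y)$ be $y-p$ or $|y-p|-2W_{\rm bin}$. Both functions are $1$-Lipschitz and have $\nu$-mean zero. For $I\in\mathcal F$, the sum $M^{-1}\sum_{z\in I}g(\bar\eta_z)$ has expectation at most $1/M$ in absolute value. By the inequality of Hoeffding (1963) for sampling without replacement, it deviates from its expectation by more than $t$ with probability at most $2e^{-2Mt^2}$. Take $t^2=(2+\log\#\mathcal F)/M$. By the union bound, some $\pi$ makes all these sums at most $t+1/M$ in absolute value.

Finally, $\int_Eg(\bar\eta)\,d\mu$ is the average over $u$ of the sums with $I=E_u$. So $|\int_Eg(\eta)\,d\mu|\le t+2/M$, which tends to zero as $N\to\infty$. □

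**Lemma 3** *Let $0<\epsilon<1$. If every cell $C$ of $\mathcal T$ has $|F(C)|\le\epsilon$ and $|G(C)|\le\epsilon$, then*

$$W(s_{\mathcal T})\le W_{\rm bin}+\epsilon\,(4+2\log_2(1/\epsilon)).$$

*Proof* Truncate the tree at cells of mass at most $\epsilon$. Two points in the same terminal cell are either tied or lie in a cell of mass at most $\epsilon$. Such pairs contribute at most $\epsilon$ to $W$.

At an internal node $C$ of the truncated tree, let $S$ be the child of smaller mass and $B$ the other. The pairs separated there contribute

$$\pm\big(\mu(B)F(S)-\mu(S)F(B)\big)\le 2W_{\rm bin}\,\mu(B)\mu(S)+\mu(B)G(S)+\epsilon\mu(S),$$

where we used $|F(S)|\le\int_S|f|\,d\mu$. We sum this over the internal nodes.

Each pair is separated at most once, so $\sum\mu(B)\mu(S)\le1/2$. Each move to a smaller child at least halves the mass. A point therefore makes at most $1+\log_2(1/\epsilon)$ such moves, and $\sum\mu(S)\le1+\log_2(1/\epsilon)$. Next,

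$$\mu(B)G(S)+\mu(S)G(B)=\mu(C)G(C)-\mu(B)G(B)-\mu(S)G(S).$$

The right side telescopes to $G(\mathcal X)-\sum_{C\text{ terminal}}\mu(C)G(C)\le\epsilon$, since $G(\mathcal X)=0$. Hence $\sum\mu(B)G(S)\le\epsilon+\epsilon\sum\mu(S)$. Adding the bounds proves the lemma. □

The next two lemmas construct good trees for an arbitrary $\mathcal L$.

**Lemma 4** (Opposite sweeps) *Suppose that for each $j$ there are two finite lists of $\kappa$-polyhedra, each covering $\mathcal X$, with the following properties.*

- *The largest diameter of a piece tends to zero as $j\to\infty$.*
- *For $\mu\otimes\mu$-almost every $(x,x')$ with $x\ne x'$, and all large $j$, one list removes $x$ strictly before $x'$ and the other removes $x'$ strictly before $x$.*

*Then $\sup_{\mathcal T}W(s_{\mathcal T})\ge W_{\rm bin}$.*

*Proof* Choose a continuous $h$ with $\|f-h\|_{L_1(\mu)}\le\varepsilon$ and $\mu\{h=0\}=0$. The second condition can be arranged by adding a small constant. Then $A=\{h>0\}$ satisfies $F(A)\ge W_{\rm bin}-2\varepsilon$.

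In both peelings, send a piece up if it is contained in $A$, and down otherwise. Call the scoring functions $s_j$ and $s_j'$. Almost every $x$ is eventually sent up if $x\in A$, and down if $x\notin A$. Points sent up are ranked above points sent down. Within either group, the order is determined by the time of removal. So for almost every pair,

$$\tfrac12\big[\operatorname{sgn}(s_j(x)-s_j(x'))+\operatorname{sgn}(s'_j(x)-s'_j(x'))\big]\longrightarrow\mathbb I_A(x)-\mathbb I_A(x').$$

By dominated convergence, $\frac12(W(s_j)+W(s'_j))\to F(A)$. □

Call a set *$\kappa$-approximable* if it is a limit, in $\mu$-measure of the symmetric difference, of finite unions of $\kappa$-polyhedra. Such sets are closed under finite unions and under limits.

**Lemma 5** *If every axis-parallel box is $\kappa$-approximable, then $\sup_{\mathcal T}W(s_{\mathcal T})=W^*$.*

*Proof* Let $\bar\eta$ be the conditional expectation of $\eta$ on a dyadic partition $Q_1,\dots,Q_M$, numbered so that $\bar\eta$ is nonincreasing. Approximate $Q_i$ by a finite union $U_i$ of $\kappa$-polyhedra. Peel upwards the polyhedra of $U_1$, then those of $U_2$, and so on.

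Let $\beta$ be the mass of $\bigcup_i(U_i\Delta Q_i)$. Outside this set, $s(x)\le s(x')$ implies $\bar\eta(x)\le\bar\eta(x')$. So (1) gives $W^*-W(s)\le4\|\eta-\bar\eta\|_{L_1(\mu)}+4\beta$. The first term is small for a fine partition, by martingale convergence, and $\beta$ can then be made arbitrarily small. □

We now treat the three regimes.

*Case $\kappa<q$.* The tree with one leaf has $W=0$. For the distribution of Lemma 2, Lemma 1(ii) shows that every tree satisfies

$$W(s)=\mathbb E\big[F(\{s>s(X')\})-F(\{s<s(X')\})\big]\le2\epsilon.$$

*Case $q\le\kappa<2q$.* A perpendicular half-space blocks at most one of the $2q$ directions $\pm e_i$. A perpendicular $\kappa$-polyhedron is therefore a union of axis-parallel half-lines. By Lemma 1(i) every cell is simple, and Lemmas 2 and 3 give $\mathrm{AUC}^\perp_\kappa\le\mathrm{AUC}_{\rm bin}$.

Conversely, list the orthants $\{x:x_i\le z_i/j\text{ for all }i\}$, $z\in\{1,\dots,j\}^q$, in lexicographic order. Their pieces are the cubes of a grid. The opposite orthants $\{x:x_i>(z_i-1)/j\text{ whenever }z_i>1\}$, listed in reverse, remove the same cubes in the opposite order. Lemma 4 applies.

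*Case $\kappa\ge2q$.* A box is a perpendicular $2q$-polyhedron, so Lemma 5 applies. □

### A.2 Proof of Theorem 2

*One cut.* Every half-space is a union of axis-parallel half-lines. Hence all cells are simple, and Lemmas 2 and 3 give $\mathrm{AUC}^{\rm obl}_1\le\mathrm{AUC}_{\rm bin}$.

For the converse, Fubini's theorem provides a unit vector $e$ such that $e\cdot(x-x')\neq0$ for $\mu\otimes\mu$-almost every pair with $x\ne x'$. For $w=je$ or $w=-je$, put

$$\psi(z)=|z-w|^2,\qquad H_z=\{x:(z-w)\cdot(x-z)>-1/j\}.$$

Take a finite subset of $\mathcal X$ so dense that each $x\in\mathcal X$ has a point $z$ in it with $x\in H_z$ and $\psi(z)\ge\psi(x)-1/j$. List the corresponding half-spaces by decreasing $\psi(z)$. If $H_z$ is the first to contain $x$, then

$$\psi(z)+1/j\ \ge\ \psi(x)\ >\ \psi(z)-2/j+|x-z|^2.$$

So $|x-z|^2<3/j$, and the pieces shrink. Moreover, $\psi(z)-\psi(z')=-2w\cdot(z-z')+O(1)$. Thus the two choices of $w$ eventually remove $x$ and $x'$ in opposite orders whenever $e\cdot(x-x')\ne0$. Lemma 4 applies.

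*Two cuts.* Let $K=\{(u,v)\in\mathbb R^2:0<u<-v\}$. A *strip* is a set $\{a\le u+bv<a'\}$ with $a<a'$.

**Lemma 6** (Perron tree) *For each integer $m\ge6$ there is a union $U_m$ of $4^m$ strips such that:*

(i) *$U_m\supset K\cap\{v\ge-m\}$;*

(ii) *at each height $v\le1$, the horizontal section of $U_m\setminus K$ has length at most $3/m$.*

*Proof* Put $g=2^{-m}/m$ and $a_i(v)=2^{-i}(i/m-v)$ for $1\le i\le2m$. For each $\sigma\in\{0,1\}^{2m}$ take the strip

$$0\le u-\sum_i\sigma_ia_i(v)<g.$$

Let $-m\le v\le0$. The $a_i$ are positive and $2^ia_i$ is increasing. Since $m(m+2)\le2^m$,

$$a_i-\sum_{j>i}a_j\le4^{-m}(2+m)\le g,\qquad \sum_ia_i+g\ge|v|.$$

Starting from $u\in(0,|v|)$, consider $a_1,a_2,\dots$ in turn and subtract each one if the result is nonnegative. By induction, the remainder after step $i$ lies in $[0,\sum_{j>i}a_j+g)$. The last remainder is in $[0,g)$, which proves (i).

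For any $v\le0$ we have $\sum_ia_i\le|v|+2/m$, so the section of $U_m$ lies in $[0,|v|+3/m]$. For $0<v\le1$, let $j=\lfloor mv\rfloor\le m$. The terms with $i>j$ are positive, and their sum is at most $\sum_{i>j}2^{-i}(i-j)/m\le2^{1-j}/m$. The section is thus covered by $2^j$ intervals of length $2^{1-j}/m+g$. Their total length is at most $3/m$. □

We first extend this to an arbitrary finite Borel measure $\lambda$ on $\mathbb R^2$. Let $\tau=(t,-m^{-1/3})$ with $t$ uniform on $(0,m^{-1/3})$, and put $U'_m=m^{1/3}U_m+\tau$.

A fixed $z\in K$ lies in $U'_m$ for all large $m$, by (i). If $z\notin K$, then $z-\tau\notin K$, because $\tau\in K$ and $K$ is a convex cone. By (ii), $\mathbb P\{z\in U'_m\}\le3m^{-1/3}$ for large $m$. Dominated convergence gives $\mathbb E\,\lambda(U'_m\Delta K)\to0$. So $K$ is a limit in $\lambda$-measure of finite unions of strips.

Now let $\ell_1,\ell_2,\ell_3$ be affine functions on $\mathbb R^q$. On $\{\ell_3>0\}$ define

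$$(u,v)=\big(\ell_1/\ell_3,\ -(\ell_1+\ell_2)/\ell_3\big).\tag{2}$$

The preimage of $K$ is $\{\ell_1>0,\ell_2>0,\ell_3>0\}$. The preimage of a strip is

$$\{a\ell_3\le\ell_1-b(\ell_1+\ell_2)<a'\ell_3\}.$$

This is a $2$-polyhedron, because the two inequalities already force $\ell_3>0$. Taking for $\lambda$ the image of $\mu$ under (2), we see that every intersection of three open half-spaces is $2$-approximable. Closed half-spaces are decreasing limits of open ones, so the same holds for every $3$-polyhedron.

For $j\ge3$, apply this to three of the constraints of a $j$-polyhedron and keep the others. This shows that it is $(j-1)$-approximable. By induction every polyhedron is $2$-approximable, and Lemma 5 concludes the proof. □

### A.3 Proofs of Proposition 1 and Theorem 3

From now on, $\lesssim$ hides constants that depend only on $k$, and on $\varepsilon$ where it appears. Under $\mathcal L_k$, the deficit is a constant multiple of $\Delta=W^*-W(s_{\mathcal T})$.

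*Constructions.* Let $U$ be a union of $M$ $\kappa$-polyhedra. Peel them upwards, then peel upwards the $2k$ half-spaces $\{\pm x_i>4\}$, $i\le k$. Outside $U\Delta Z_0$, the resulting order is $Z_0$, $Z_2$, $Z_1$. By (1), this tree of depth $M+2k$ satisfies

$$\Delta\lesssim\mu(U\Delta Z_0).\tag{3}$$

In the first $k$ coordinates, $Z_0$ is a box and also a union of $k!$ simplices. This gives the two exact constructions in Proposition 1.

For $k=2$, write the square $Z_0$ as a union of two triangles. For each triangle, apply (2) with its barycentric coordinates, so that $v=1-1/\ell_3<1$, and pull back $U_m$. By Lemma 6(i), the uncovered part of the open triangle lies in $\{\ell_3<1/(m+1)\}$. On a line where $\ell_3$ is constant we have $\ell_1=\ell_3u$, and $\ell_3$ is bounded on $\mathcal X$. So by Lemma 6(ii) the covered area of $[-6,6]^2$ outside the triangle is $O(1/m)$. Now (3) gives $R_2(2\cdot4^m+4)\lesssim1/m$, which is the upper bound in Theorem 3.

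*Lower bounds.* Let $(I,S)$ denote either $(Z_0,Z_1)$ or $(Z_0\cup Z_1,Z_2)$. Let $\Phi\ge1$ be nonincreasing. We say that the *shell inequality* holds with $\Phi$ if, for both pairs, all small $\delta$, and every union $U$ of $M$ admissible $\kappa$-polyhedra,

$$\mu(U\cap I)\lesssim\Phi(\delta)\,\mu(U\cap S)+M\delta.\tag{4}$$

**Lemma 7** *The shell inequality holds:*

(i) *with $\Phi=1$, for perpendicular cuts and $\kappa=2k-1$;*

(ii) *with $\Phi(\delta)=\log(1/\delta)$, for oblique cuts and $\kappa=k=2$;*

(iii) *with $\Phi(\delta)=\delta^{-\varepsilon}$ for any $\varepsilon>0$, for oblique cuts and $\kappa=k$, if $(\mathrm{TD}_k)$ holds.*

*Proof* Fixing the last $q-k$ coordinates and integrating, we may assume $q=k$.

(i) Each polyhedron is a union of half-lines in one of the $2k$ directions $\omega=\pm e_i$. Let $U_\omega$ be the union of the polyhedra assigned to $\omega$. A line parallel to $\omega$ that meets $U_\omega\cap I$ has length at most $8$ in $I$ and at least $2$ in $U_\omega\cap S$. Hence $\mu(U\cap I)\le8k\,\mu(U\cap S)$.

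For (ii) and (iii), note that each $k$-polyhedron $P\subset\mathbb R^k$ has a unit direction $\omega_P$ with $P+\mathbb R_+\omega_P\subset P$. If there are $k$ independent inward normals, choose $\omega_P$ to have positive inner product with each. Otherwise choose it orthogonal to all of them.

Discard from $U\cap I$ the points within distance $\delta$ of one of the at most $kM$ bounding hyperplanes. Their volume is $\lesssim M\delta$. Call the remaining set $E$. For $x\in E$, let $P$ be the first polyhedron containing $x$. It contains the open $\delta$-neighbourhood of the half-line $x+\mathbb R_+\omega_P$. This half-line reaches the middle of the shell $S$, where $\|\cdot\|$ equals $3$ or $5$. The $\delta$-tube $T_x$ centred there and directed along $\omega_P$ lies in $U\cap S$, and its axis passes through $x$. It remains to show that $|E|\lesssim\Phi(\delta)|U\cap S|$.

(iii) We have $x\in2^jT_x$ for some $j$ depending only on $k$. Apply $(\mathrm{TD}_k)$ $j$ times with exponent $\varepsilon/j$, rescaling each time. Since tubes are open, it extends from finite to arbitrary families. We get $|E|\le|\bigcup2^jT_x|\le\delta^{-\varepsilon}|U\cap S|$.

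(ii) We follow Córdoba's argument. By symmetry, it suffices to treat the part $E'$ of $E$ where the axis has slope at most $1$ in absolute value. On a vertical line, take a maximal $\delta$-separated subset $x_1,\dots,x_J$ of $E'$, listed in order. The section of $E'$ has length at most $2J\delta$, and $J\lesssim1/\delta$.

If $T_{x_i}$ and $T_{x_j}$ meet and their slopes differ by $\alpha$, then $\delta|i-j|\le3\delta+12\alpha$. Their intersection has area $\lesssim\min(\delta,\delta^2/\alpha)\lesssim\delta/(1+|i-j|)$. By Cauchy–Schwarz,

$$(2J\delta)^2\le|U\cap S|\sum_{i,j}|T_{x_i}\cap T_{x_j}|\lesssim|U\cap S|\,J\delta\log(1/\delta).$$

So each vertical section of $E'$ has length $\lesssim|U\cap S|\log(1/\delta)$. Integrating over the vertical lines finishes the proof. □

**Lemma 8** *In each case of Lemma 7, there is $c>0$ such that every tree of depth at most $D$ has $\Delta\ge c/\Phi(c/D)$.*

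*Proof* We use the following consequence of (1). If $\eta$ on $E$ exceeds $\eta$ on $E'$ by at least $1/4$, and no point of $E$ is ranked strictly above a point of $E'$, then

$$\Delta\ge\mu(E)\mu(E')/4.\tag{5}$$

Put $\theta=3^{-k}/2$, so that $\mu(Z_1)\ge\mu(Z_0)=2\theta$. Apply (4) with $M=2^\kappa$ and a small fixed $\delta$. It gives $c_0\in(0,\theta]$ such that, for every $\kappa$-split $A$,

$$\mu(A)\ge\theta/2\ \Rightarrow\ \mu(A\cap Z_2)\ge c_0,\qquad \mu(A\cap Z_0)\ge\theta\ \Rightarrow\ \mu(A\cap Z_1)\ge c_0.\tag{6}$$

The cells of mass greater than $1-\theta$ form a path from the root. Let $C$ be the last one. It contains mass at least $\theta$ of each of $Z_0$ and $Z_1$. If $C$ is a leaf, (5) gives $\Delta\ge\theta^2/4$, so assume that it is not.

By Lemma 1(i), each point of $Z_2\setminus C$ is ranked above $C\cap Z_0$ or below $C\cap Z_1$. Thus (5) gives $\mu(Z_2\setminus C)\le8\Delta/\theta$. Lemma 1(i) and (4) then yield

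$$\xi:=\mu(\mathcal X\setminus C)\lesssim\Phi(\delta)\Delta+D\delta.$$

If $\xi>c_0/2$, take $\delta$ to be a small constant times $1/D$, and the claim follows.

Suppose that $\xi\le c_0/2$, and let $A$ be the split at $C$. Each child has mass at most $1-\theta$, hence at least $\theta-\xi\ge\theta/2$. By (6), applied to $A$ and to its complement, each child contains mass at least $c_0/2$ of $Z_2$. There are two cases.

- If $\mu(Z_0\setminus A)\ge\theta$, the right child contains mass at least $c_0/2$ of $Z_0$. It is ranked below the part of $Z_2$ in the left child.
- Otherwise $\mu(A\cap Z_0)\ge\theta$. By (6), the left child contains mass at least $c_0/2$ of $Z_1$. It is ranked above the part of $Z_2$ in the right child.

In both cases (5) gives $\Delta\ge c_0^2/16$. □

Cases (i) and (ii) give the lower bounds in Proposition 1 and Theorem 3. □

### A.4 Proof of Theorem 4

If $(\mathrm{TD}_k)$ holds, the lower bound follows from Lemmas 7(iii) and 8.

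Suppose that it fails. Then for some $a\in(0,1)$ and arbitrarily small $\delta$, there is a nonempty finite family of $\delta$-tubes with $|\bigcup T|\le\delta^a|\bigcup2T|$. We turn this family into a good approximation of $Z_0$. It suffices to treat $q=k$.

Write points as $(y,t)\in\mathbb R^{k-1}\times\mathbb R$. For a family of lines $y=b+t\omega$, let $\mathcal N_r$ be the union of the sets $\{|y-b-t\omega|<r\}$. Its horizontal sections are unions of balls of radius $r$. By the Vitali covering argument, multiplying $r$ by a constant changes the volume of each section by at most a constant factor. We use this without further mention.

*Step 1: localization.* Group the tubes by direction, using a fixed fine partition of the sphere, and by centre, using a fixed fine grid. A point lies in tubes from boundedly many groups, so one group satisfies $|\bigcup T|\lesssim\delta^a|\bigcup2T|$. After a rigid motion, its axes have $|b|,|\omega|\le1$, and

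$$\mathcal N_\delta\cap\{|t|\le1/3\}\subset\bigcup T,\qquad \bigcup2T\subset\mathcal N_{4\delta}\cap\{|t|\le2\}.$$

Keep only a maximal $\delta$-separated set of parameters $(b,\omega)$. There remain $\lesssim\delta^{-2k+2}$ lines, and

$$|\mathcal N_\delta\cap\{|t|\le1/3\}|\lesssim\delta^a\,|\mathcal N_\delta\cap\{|t|\le2\}|.$$

Some grid cube $B$ of side $1/100$ contains a constant fraction of the set on the right. Reflecting in $t$ if necessary, we may assume $B\subset\{-2\le t\le0\}$. With $V=|\mathcal N_\delta\cap B|$, we have

$$\delta^{k-1}\lesssim V\le1,\qquad |\mathcal N_\delta\cap\{|t|\le1/3\}|\lesssim\delta^aV.$$

*Step 2: covering a cube.* Take $\lceil\delta^{-a/2}/V\rceil$ independent translates of the family, by vectors uniform in $B-B$. Each translate of $\mathcal N_\delta$ covers a given point of $B$ with probability at least $V$. The point is therefore missed by all of them with probability at most $\exp(-\delta^{-a/2})\le\delta$. So some choice of translates gives a new family of $\lesssim\delta^{-3k+3-a/2}$ lines with

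$$|B\setminus\mathcal N_\delta|\le\delta,\qquad |\mathcal N_\delta\cap\{1/5\le t\le1/4\}|\lesssim\delta^{a/2}.\tag{7}$$

*Step 3: cones and a projective map.* Fix linear forms $\lambda_1,\dots,\lambda_k$ on $\mathbb R^{k-1}$, with sum zero, such that $\{y:\lambda_i(y)<1\text{ for all }i\}$ is a simplex containing the unit ball. Replace each line by the cone

$$\lambda_i(y-b-t\omega)<(t+3)\delta,\qquad i=1,\dots,k.\tag{8}$$

Let $O$ be the union of these cones, restricted to $t<1/4$. It is bounded, contains $\mathcal N_\delta\cap B$, and lies in $\mathcal N_r$ for some $r\lesssim\delta$.

The map $z=\Psi(y,t)=(y,1)/(1/4-t)$ is a bijection from $\{t<1/4\}$ onto $\{z_k>0\}$, with Jacobian $z_k^{k+1}$. After multiplication by $z_k$, the inequalities (8) become affine in $z$. Their sum reads $z_k>4/13$, so they already force $z_k>0$. Hence $O'=\Psi(O)$ is a union of $k$-polyhedra, one for each line. By (7), it has the following properties.

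- There is an axis-parallel cube $Q\subset\Psi(B)$, of side bounded below and at bounded distance from the origin, with $|Q\setminus O'|\lesssim\delta$.
- The image of $O\cap\{t<1/5\}$ lies in a ball of bounded radius about the origin.
- The rest of $O'$ has volume $\lesssim\Lambda^{k+1}\delta^{a/2}$ in the ball of radius $\Lambda$ about the origin, for every $\Lambda\ge1$.

*Step 4: tiling.* Tile $Z_0$ by cubes of side $\rho$. Map $Q$ onto each tile by a homothety, and let $U$ be the union of the corresponding images of $O'$.

By the first property, $|Z_0\setminus U|\lesssim\delta$. The bounded parts of the images lie within distance $O(\rho)$ of $Z_0$. Under each homothety, the preimage of $\mathcal X$ lies in a ball of radius $O(1/\rho)$. Summing the third property over the $O(\rho^{-k})$ tiles, each scaled in volume by $O(\rho^k)$, gives

$$\mu(U\Delta Z_0)\lesssim\delta+\rho+\rho^{-k-1}\delta^{a/2}.$$

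Choose $\rho$ of order $\delta^{a/(2k+4)}$. For small $\delta$, the set $U$ is a union of at most $\delta^{-3k}-2k$ $k$-polyhedra. By (3),

$$R_k(\lceil\delta^{-3k}\rceil)\lesssim\delta^{a/(2k+4)}$$

for arbitrarily small $\delta$. The lower bound therefore fails for every $\varepsilon<a/(3k(2k+4))$. □
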